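# Discrepancy, Coresets, and the Price of Streaming

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper asks how much larger a streaming coreset must be than an offline one when only the class discrepancy of the problem is known. Class discrepancy $c/m$ gives offline coresets of size $O(c/\epsilon)$. Karnin and Liberty obtained streaming coresets that are larger by a factor of $\log^2\log|Q_\epsilon|$, where $Q_\epsilon$ is a net of queries. We reduce this factor to $\log\log|Q_\epsilon|$ for every function class. The tool is a randomized replacement for merge-and-reduce, which extends the Greenwald–Khanna space bound from quantiles to arbitrary classes. We then construct a class on which the new bound is optimal among unbiased algorithms. A variant of the class forces every randomized algorithm to pay a factor of $\sqrt{\log\log|Q_\epsilon|}$. Streaming and offline coreset complexity therefore differ by more than a constant factor, even at constant failure probability.

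## 1 Introduction

Coresets are often built from data that can be read only once. Items $x_1,\ldots,x_n$ arrive one at a time, and we keep a small weighted subset of them. At the end, the subset should approximate $F(q)=\sum_i f(x_i,q)$ to within $\epsilon n$ for every query $q$. For example, $q$ may be a model and $f(x,q)$ its loss on the example $x$.

The standard way to turn an offline construction into a streaming one is merge-and-reduce (Bentley and Saxe, 1980; Matoušek, 1995; Manku et al., 1998; Agarwal et al., 2013). It keeps one buffer for each weight scale and halves a buffer whenever it fills. It pays for the number of scales twice, because both the memory and the errors add up over the scales. Karnin and Liberty (2019) analyzed the method for any class with class discrepancy $D_m=O(c/m)$. Offline coresets then have size $O(c/\epsilon)$, and merge-and-reduce multiplies this by $\log^2(\epsilon n/c)$. With random halving and shrinking buffers they lowered the factor to $\log^2\log(|Q_\epsilon|/\delta)$, where $\delta$ is the failure probability. To our knowledge this is still the best bound for general classes.

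More is known for particular problems. For quantiles, Greenwald and Khanna (2001) pay for the number of scales only once. This is optimal for deterministic comparison-based algorithms (Cormode and Veselý, 2020), and Karnin et al. (2016) use it in their optimal randomized sketch. The argument depends on the order of the real line. Work on kernels exploits subgaussian halving (Shetty et al., 2022; Carrell et al., 2025). Wang et al. (2026) remove the dependence on $n$ for clustering and subspace embeddings through efficient encodings. None of these methods applies to an arbitrary low discrepancy class. This raises two questions. Does the Greenwald–Khanna saving follow from low discrepancy alone? And must a randomized algorithm pay any factor at all?

We answer both in the affirmative. For every class, storing $s$ points suffices for an error that is $O(\log(2n/s))$ times the offline discrepancy bound at size $s$. The algorithm has no separate buffers. It moves weight among all stored points in small steps, so one low discrepancy vector serves all weight scales at once. Independent steps would mostly cancel each other. We therefore give each point a random direction that it keeps for a long time, and we correlate the steps with these directions.

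For $D_m=O(c/m)$ and constant $\delta$, this leads to streaming coresets of size $O(c\log\log|Q_\epsilon|/\epsilon)$. For $D_m=O(c/\sqrt m)$ it lowers the factor $\log^3\log|Q_\epsilon|$ of Karnin and Liberty to $\log^2\log|Q_\epsilon|$.

The first of these bounds is optimal among unbiased algorithms. This family includes reservoir sampling, merge-and-reduce with random halves, and our algorithm. For arbitrary randomized algorithms we prove a weaker lower bound, with $\sqrt{\log\log|Q_\epsilon|}$ in place of $\log\log|Q_\epsilon|$. The quantile lower bounds in the papers above concern deterministic algorithms or very small $\delta$. Ours hold for expected error or constant $\delta$, on streams fixed in advance, and for a class that the algorithm knows completely.

## 2 Class Discrepancy and Streaming Coreset Complexity

Fix $f:\mathcal X\times\mathcal Q\to\mathbb R$. For a vector $v$ indexed by a multiset of items, write $\|v\|_f=\sup_q|\sum_y v_yf(y,q)|$.

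### 2.1 Class Discrepancy

**Definition 1 (Class Discrepancy; Karnin and Liberty, 2019).** $D_m$ is the supremum, over sets of $m$ items, of $\min_{\sigma\in\{-1,1\}^m}\|\sigma\|_f/m$. We write $\Delta_s=\max_{m\le s}mD_m$.

Every multiset of at most $s$ items has signs of norm at most $\Delta_s$, since repeated items can be cancelled in pairs. Also, $|f|\le\Delta_1\le\Delta_s$.

We need exponentially many low discrepancy vectors. Let $A$ be a multiset of $m\le s$ items with weights $w_y\in[1,2^s]$, and define
$$V(A,w)=\Big\{v\in\{-1,0,1\}^A:\ \|v\|_f\le2\Delta_s,\quad \sum_yv_y=0,\quad \Big|\sum_yv_y\ln w_y\Big|\le1\Big\}.$$
This set contains $0$ and is closed under negation.

**Fact 2.** $|V(A,w)|\ge 2^{m/2}/(2s^3)$.

*Proof.* For $B\subseteq A$, let $\sigma_B$ be signs on $B$ of norm at most $\Delta_s$, extended by zero. The two vectors $\sigma_B\pm\sigma_{A\setminus B}$ lie in $\{-1,1\}^A$, have norm at most $2\Delta_s$, and agree exactly on $B$. The pair determines $B$, so at least $2^{m/2}$ sign vectors have norm at most $2\Delta_s$.

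Now use the pigeonhole argument of Beck (1981). Group these vectors by the value of $\sum\sigma_y$ and by which of $s^2$ intervals of length $2$ contains $\sum\sigma_y\ln w_y\in[-s^2,s^2]$. There are at most $2s^3$ groups. Fix $\sigma'$ in the largest group. For every $\sigma$ in that group, $(\sigma-\sigma')/2\in V(A,w)$. ∎

We will compare this count with the standard entropy estimate
$$\sum_{j\le m/20}\binom mj2^j\le2^{0.34m}.\tag{1}$$

### 2.2 Streaming Coreset Complexity

**Definition 3 (Streaming Coreset Algorithm).** An algorithm of size $s$ reads $x_1,\ldots,x_n$ in order. Between arrivals it keeps at most $s$ of the items and $O(s)$ auxiliary words of $O(\log n)$ bits. Discarded items cannot be recovered. It outputs weights $w\in\mathbb R_+^n$ supported on the stored items, and its error is $\|w-\mathbf 1\|_f$. The stream is independent of the algorithm's coins, and computation is unrestricted.

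**Definition 4 (Unbiased Algorithm).** Let $S_i$ be the set of indices stored after $x_i$ is processed. An algorithm is unbiased if, for every stream and every $i$, the vector $\mathbb E[w\mid S_i]$ equals $1$ on the coordinates after $i$ and does not depend on $x_{i+1},\ldots,x_n$.

This holds, for example, whenever items enter with weight $1$ and their weights then evolve as a martingale.

**Theorem 5.** There is a constant $s_0$ with the following property. For every $f$ and all $s_0\le s\le n\le2^s$, an unbiased algorithm of size $s$ has error
$$O\Big(n\cdot\frac{\Delta_s}{s}\cdot\log\frac{2n}{s}\Big),$$
both in expectation and with probability $1-e^{-\Omega(s)}$. It does not need to know $n$.

For $n>2^s$ the bound is trivial. When $D_m\le c/m$, the theorem gives size $O(c\log(2+\epsilon n/c)/\epsilon)$, which is the Greenwald–Khanna bound when $c=1$.

Next, let $Q_\epsilon\subseteq\mathcal Q$ be a finite set such that every $q\in\mathcal Q$ has some $q'\in Q_\epsilon$ with $\sup_x|f(x,q)-f(x,q')|\le\epsilon/4$.

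**Theorem 6.** Fix $0<\gamma\le1$. Suppose that $D_m\le c/m^\gamma$ for all $m$ and that $\epsilon\le c$. Given $n$, an unbiased algorithm of size
$$O\Big(\Big(\frac c\epsilon\log\log\frac{16|Q_\epsilon|}{\delta}\Big)^{1/\gamma}+\log\frac1\delta\Big)$$
has error at most $\epsilon n$, both in expectation and with probability $1-\delta$.

Theorem 5 is proved in Section 3, and Theorem 6 is derived from it in Appendix A. The following lower bounds are proved in Section 4.

**Theorem 7.** For every large integer $L$ there are $f:\mathcal X\times\mathcal Q\to[-1,1]$ and $c,\epsilon,n$, with $\log\log|\mathcal Q|=\Theta(L)$ and $D_m\le c/m$ for all $m$, for which the following holds. Every unbiased algorithm with expected error at most $\epsilon n$ stores $\Omega(c\log\log|\mathcal Q|/\epsilon)$ items, even if its auxiliary memory is unlimited.

**Theorem 8.** For every large integer $L$ there are $f,c,\epsilon,n$, with the same bounds on $f$, $|\mathcal Q|$ and $D_m$, for which the following holds. Every algorithm whose error is at most $\epsilon n$ with probability $2/3$ has size $\Omega(c\sqrt{\log\log|\mathcal Q|}/\epsilon)$.

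By repeated halving, both classes have offline coresets of size $O(c/\epsilon)$ for every data set.

## 3 Streaming Coresets from Persistent Signs

The algorithm has an internal clock, whose steps we call ticks. Each stored point $y$ has an integer base weight $w_y\ge1$ and is either idle or active. An active point also has a window of ticks, a sign $\sigma_y$, and an increment $u_y$. Idle points have $u_y=0$. The current weight of $y$ is $w_y+u_y$.

Let $\lambda(w)$ be the largest power of two that is at most $w$. The $U$-quantile of a random variable $Z$ is $\min\{z:\Pr[Z\le z]\ge U\}$.

> **Algorithm 1: Streaming coreset with persistent signs**
>
> Set $t=0$. When $x_i$ arrives, store it as an idle point of weight $1$. Then, while $s$ points are stored, perform a tick:
>
> 1. Activate every idle $y$ for which $w_y\le8i/s$ and $\lambda(w_y)$ divides $t$. Give it the window $\{t,\ldots,t+\lambda(w_y)-1\}$ and a fresh uniform sign $\sigma_y$.
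> 2. List the active points $A=(y_1,\ldots,y_m)$ from shortest window to longest, breaking ties by arrival. Let $V=V(A,w)$, using the base weights.
> 3. For $j=1,\ldots,m$, draw $U_j$ uniformly from $(1/2,1)$ if $\sigma_{y_j}=1$, and from $(0,1/2)$ otherwise. Let $v_j$ be the $U_j$-quantile of the $j$-th coordinate of a uniform element of $V$, conditioned on starting with $v_1,\ldots,v_{j-1}$. Add $v_j$ to $u_{y_j}$.
> 4. For each $y$ whose window ends at $t$, set $w_y\leftarrow w_y+u_y$ and $u_y\leftarrow0$, and make $y$ idle. Discard it if $w_y=0$. Finally, increase $t$ by one.
>
> At the end of the stream, output the current weights.

Since $|u_y|\le\lambda(w_y)\le w_y$, current weights lie in $[0,16n/s]$. They always sum to the number of items read. Each tick changes them by a vector of norm at most $2\Delta_s$, so it remains to bound the number of ticks.

Step 3 is the sequential quantile coupling of Rosenblatt (1952) and Knothe (1957). Marton (1986) used sequential couplings to turn entropy into closeness to a product measure. What matters here is that the coupling is triangular. Together with the order in step 2, this keeps the set of stored points independent of the signs still in use.

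To make this precise, draw all coins in advance. For each stream index $y$ and each dyadic interval $J$ of ticks, draw the sign and the step 3 coins that $y$ would use with window $J$. Let $\mathcal G_t$ be the $\sigma$-field generated by the coins of all $J\subseteq\{0,\ldots,t-1\}$. The *configuration* $C_t$ records whether tick $t$ occurs and, if so, the state after step 1, omitting the signs and increments.

**Lemma 9.** $C_t$ is $\mathcal G_t$-measurable. Given $\mathcal G_t$, the numbers $U_1,\ldots,U_m$ of tick $t$ are independent and uniform on $(0,1)$, and $v$ is uniform on $V$.

*Proof.* We use induction on $t$. The configuration $C_0$ is deterministic. The configuration $C_{t+1}$ is determined by $C_t$, the stream, and the total increments of the windows that end at $t$.

Let $y$ have such a window $J$, and let $\tau\in J$. The increment of $y$ at tick $\tau$ depends only on $C_\tau$ and on the coins of the points listed no later than $y$. Their windows are dyadic, contain $\tau$, and are no longer than $J$. They are therefore contained in $J$, and their coins are $\mathcal G_{t+1}$-measurable. This proves the first claim.

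The coins used at tick $t$ belong to windows containing $t$, so they are independent of $\mathcal G_t$. Hence the $U_j$ are conditionally independent and uniform, and step 3 samples a uniform element of $V$. ∎

Call a tick *bad* if $\sum_j\sigma_{y_j}v_j<m/20-s/100$.

**Lemma 10.** For $s\ge s_0$, given $\mathcal G_t$, tick $t$ is bad with probability $e^{-\Omega(s)}$.

*Proof.* Let $M_j$ be the $1/2$-quantile of the conditional distribution in step 3. It is a function of $v_1,\ldots,v_{j-1}$. Quantiles are monotone, so $\sigma_{y_j}(v_j-M_j)=|v_j-M_j|$. Thus
$$\sum_j\sigma_{y_j}v_j\ \ge\ \sum_j\sigma_{y_j}M_j+|\{j:v_j\ne M_j\}|.$$
By Lemma 9, the first sum is a martingale with at most $s$ increments, each bounded by $1$. By Azuma's inequality it is at least $-s/200$, except with probability $e^{-\Omega(s)}$. This suffices when $m\le s/10$.

Suppose $m>s/10$. A vector in $V$ can be reconstructed, coordinate by coordinate, from the places where $v_j\neq M_j$ and its values there. By (1), at most $2^{0.34m}$ vectors have at most $m/20$ such places. By Fact 2, their total probability is at most $2s^32^{-0.16m}=e^{-\Omega(s)}$. ∎

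**Lemma 11.** Let $s\ge s_0$. If at least $T$ ticks occur and $B$ of the first $T$ are bad, then
$$T\le O\Big(\frac ns\ln\frac{16n}{s}\Big)+800B.$$

*Proof.* Consider all windows opened during the first $T$ ticks. For each, let $w$ be the base weight, $\sigma$ the sign, and $u$ the increment accumulated during these ticks. We bound $\sum\sigma u$ from both sides.

For the lower bound, let $m_t$ be the number of active points at tick $t$. At each tick, at most $s/8$ idle points have weight above $8i/s$. Call the other idle points waiting. A waiting period is shorter than the window that follows it. At most $s$ waiting periods are not followed by a completed window, and each lasts at most $8n/s$ ticks. The total waiting time is therefore at most $\sum m_t+8n$, which gives $\sum m_t\ge7sT/16-4n$. Summing over ticks,
$$\sum\sigma u\ \ge\ \frac1{20}\sum_tm_t-\frac{sT}{100}-2sB\ \ge\ \frac{sT}{100}-n-2sB.\tag{2}$$

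For the upper bound, let $\varphi(z)=z\ln z$. For $|u|\le w$,
$$\varphi(w+u)-\varphi(w)\ge(1+\ln w)u+\frac{u^2}{4w}.$$
Sum this over the windows. Since $\varphi(0)=\varphi(1)=0$, the left side telescopes to the sum of $\varphi$ over the current weights, which is at most $n\ln(16n/s)$. By the last two constraints defining $V$, the linear terms contribute at least $-1$ per tick. Hence
$$\sum u^2/w\le4n\ln(16n/s)+4T.$$
The window lengths sum to at most $sT+8n$, so $\sum w\le2(sT+8n)$. Using $|u|\le w/400+100u^2/w$, we get
$$\sum\sigma u\le\frac{sT}{200}+n+400n\ln\frac{16n}{s}+400T.\tag{3}$$
For large $s$ we have $400T\le sT/400$, and comparing (2) with (3) proves the lemma. ∎

*Proof of Theorem 5.* Let $R=(n/s)\ln(16n/s)$. Let $T$ be the total number of ticks and $B$ the total number of bad ticks. First stop both counts at a fixed tick. Lemma 10 gives $\mathbb EB\le e^{-\Omega(s)}\mathbb ET$, so Lemma 11 gives $\mathbb ET=O(R)$. By monotone convergence, both bounds hold without stopping.

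By Markov's inequality, $B\le R$ with probability $1-e^{-\Omega(s)}$, and in that case $T=O(R)$. The error is at most $2\Delta_sT$, which proves both error bounds.

It remains to check Definition 4. Let $T_i$ be the number of ticks performed once $x_i$ has been processed. It is a stopping time for $(\mathcal G_t)$, and $S_i$ is $\mathcal G_{T_i}$-measurable. The output is the sum of three terms: the current weights at that moment, weight $1$ on each later item, and the vectors $v$ of the later ticks. The third term has conditional mean zero, because of Lemma 9, $V=-V$, and $\mathbb ET<\infty$. The joint distribution of the first term and $S_i$ depends only on $x_1,\ldots,x_i$. ∎

## 4 A Low Discrepancy Class That Is Hard to Stream

The idea is to attach data to dyadic intervals of the stream. After an interval ends, the stream waits for an equally long time and then announces a few tests on that interval's data. One query can add up the errors on the announced tests of all intervals. Typically about $L/2$ intervals are waiting, and they must share the memory. Offline, later items can be used to cancel the errors on announced tests. A streaming algorithm cannot do this unless it remembers those errors. The charging over dyadic intervals is in the spirit of Pătraşcu and Demaine (2006).

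### 4.1 The Class

Throughout, $L$ is large and
$$N=2^L,\qquad k=N^{30},\qquad n=Nk,\qquad d=kW.$$
We take $W=1$ for Theorem 7 and $W=L$ for Theorem 8.

**Lemma 12.** There is $\mu=\Theta(\sqrt{kL})$ for which the following objects exist.

(a) A list $\mathcal H$ of $k^2$ vectors in $\{-1,1\}^k$ with this property: if $y\in\mathbb R^k$ has at least $k/8$ coordinates of absolute value at least $1$, then $|\langle h,y\rangle|\ge2\mu$ for at least a $1/N$ fraction of $h\in\mathcal H$.

(b) Vectors $\xi_1,\ldots,\xi_k\in[-1,1]^{N^2}$ with this property: if $P\subseteq[k]$ and $|P|\ge4k/N^3$, then every $e\in\mathbb R^{N^2}$ equals $\sum_{p\in P}\chi_p\xi_p$ for some coefficients $|\chi_p|\le N^6\|e\|_1/k$.

*Proof.* We use the VC sampling bound (Talagrand, 1994). With positive probability, $M$ independent samples from a distribution on $\mathbb R^D$ estimate the probabilities of all slabs to within $O(\sqrt{D/M})$.

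For (a), let $h$ be uniform. The contraction principle (Ledoux and Talagrand, 1991, Theorem 4.4) gives
$$\Pr[|\langle h,y\rangle|>2\mu]\ge\tfrac12\Pr[|h_1+\cdots+h_{k/8}|>2\mu].$$
The right side is at least $e^{-O(1+\mu^2/k)}$. This is at least $2/N$ when $\mu$ is a small constant times $\sqrt{kL}$. A sample of size $k^2$ changes the probability by $O(k^{-1/2})\le1/N$.

For (b), sample the $\xi_p$ uniformly from the cube. If $\|z\|_\infty=1$, then $\Pr[|\langle z,\xi\rangle|\le N^{-3}]\le N^{-3}$. We may therefore assume that, for every such $z$, at most $2k/N^3$ of the samples lie in this slab. It follows that $\sum_{p\in P}|\langle z,\xi_p\rangle|\ge k\|z\|_\infty/N^6$ for all $z$. By duality, $\{\sum_{p\in P}\chi_p\xi_p:|\chi_p|\le1\}$ contains the $\ell_1$ ball of radius $k/N^6$. ∎

The stream has rounds $t=0,\ldots,N-1$, each with positions $p\in[k]$. Let $\mathcal I$ be the set of the $N-1$ dyadic intervals of rounds that are left halves of their parents. An interval $I\in\mathcal I$ has level $\ell\in\{0,\ldots,L-1\}$ if $|I|=2^\ell$. Let $I^+$ be its right sibling. At round $t$, the interval $I$ is

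- *open* if $t\in I\cup I^+$;
- *pending* if $t\in I^+$;
- *closed* if $t$ comes after $I^+$.

Exactly $L$ intervals are open in each round. The pending ones are disjoint, and their number is the number of ones in the binary expansion of $t$. Split the $|I|k$ slots $(t,p)$ of $I$ into $k$ *runs* of $|I|$ consecutive slots. Let $\rho_I(t,p)\in[k]$ be the run containing $(t,p)$. Each run lies within one round.

A *test* is a pair $(h,r)\in\mathcal H\times[W]$, and a *key* is a list of $N$ tests. An *item* is a tuple $x=(t,p,\beta,\alpha)$. Here $\beta\in\{-1,1\}^{L\times W}$, and $\alpha$ assigns a key to each interval closed at $t$.

Assign distinct coordinates of $\mathbb R^{N^2}$ to the pairs $(I,j)\in\mathcal I\times[N]$. Let $a$ assign a key to every interval. Suppose $I$ has level $\ell$ and the $j$-th test of $a_I$ is $(h,r)$. Define
$$\phi_{a,I,j}(x)=\begin{cases}h_{\rho_I(t,p)}\,\beta_{\ell,r}&\text{if $\alpha$ agrees with $a$ and $t\in I$,}\\ N^{10}\,\xi_p(I,j)&\text{if $\alpha$ agrees with $a$ and $I$ is closed at $t$,}\\ 0&\text{otherwise.}\end{cases}$$
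A query $q$ consists of such an $a$, an index $j_I\in[N]$ for each $I$, and a sign $\tau_I$ for each $I$. We set
$$f(x,q)=\sum_{I\in\mathcal I}\tau_I\,\phi_{a,I,j_I}(x).$$
Then $\log\log|\mathcal Q|=\Theta(L)$, and
$$\|v\|_f=\max_a\sum_{I\in\mathcal I}\max_j\Big|\sum_xv_x\phi_{a,I,j}(x)\Big|.\tag{4}$$
Dividing $f$ by $N^{11}$ puts its values in $[-1,1]$. This scales $c$ and $\epsilon$ equally, so we work with the unscaled function.

### 4.2 Bounding the Class Discrepancy

We need a rounding lemma. Its proof is a continuous version of the walk of Lovett and Meka (2015), with an energy argument like that of Bansal and Garg (2017).

**Lemma 13.** Let $Y_0\supseteq\cdots\supseteq Y_L$ be subspaces of $\mathbb R^M$, and let $\chi\in[-1,1]^M$. There is a random $\sigma\in\{-1,1\}^M$ such that, for all $\ell$, all $g\in Y_\ell$ with $\|g\|_\infty\le1$, and all $|\theta|\le1/8$,
$$|\langle g,\sigma-\chi\rangle|\le4\dim Y_\ell\qquad\text{and}\qquad\mathbb E\,e^{\theta\langle g,\sigma-\chi\rangle}\le e^{8\theta^2\dim Y_\ell}.$$

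*Proof.* Start at $z=\chi$, and call a coordinate free if it is not $\pm1$. Suppose $m\ge1$ coordinates are free. Let $Y$ be the largest $Y_\ell$ of dimension at most $m/2$, or $\{0\}$ if there is none. Let $\Pi$ project onto the vectors that are supported on the free coordinates and orthogonal to $Y$, so that $\operatorname{tr}\Pi\ge m/2$. Run standard Brownian motion in the range of $\Pi$ until another coordinate reaches $\pm1$. Repeat until none is free, and let $\sigma$ be the final point.

The value $\langle g,z\rangle$ is constant until the first time that $m<2\dim Y_\ell$. Fewer than $2\dim Y_\ell$ coordinates move after that time, which gives the first bound. By Itô's formula, the drift of the bounded process $\exp(\theta\langle g,z\rangle-4\theta^2\|z\|_2^2)$, divided by its value, is
$$-4\theta^2\operatorname{tr}\Pi+\tfrac12\|\Pi(\theta g-8\theta^2z)\|_2^2\ \le\ -2\theta^2m+\tfrac12m(2\theta)^2=0.$$
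The process is therefore a supermartingale. From the time just mentioned, $\|z\|_2^2$ grows by at most $2\dim Y_\ell$, which gives the second bound. ∎

**Lemma 14.** Every set of items has signs with $\|\sigma\|_f=O(L\sqrt{dL})$.

*Proof.* Group the items into *nodes* $(t,\alpha)$, allowing empty nodes. The nodes form a tree under restriction of $\alpha$, and each $a$ agrees with exactly one root-to-leaf path. A node is *thick* if its items occupy at least $4k/N^3$ distinct positions, and *thin* otherwise. We sign the nodes from the root down, using Lemma 13.

At a given node, let $Y_L$ be spanned by the $N^2$ coordinate functions of $x\mapsto\xi_p$. To obtain $Y_\ell$, add the functions $x\mapsto\beta_{\ell',r}\mathbf 1[p\in R]$, for all $\ell'\ge\ell$, all $r$, and all aligned blocks $R$ of $2^{\ell'}$ positions. Then
$$\dim Y_\ell\le2d/2^\ell+N^2\le3d/2^\ell.$$
If $I\ni t$ has level $\ell$, then $Y_\ell$ contains every test vector $g_{I,h,r}(x)=h_{\rho_I(t,p)}\beta_{\ell,r}$. There are $e^{O(L)}$ triples $(I,h,r)$.

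*Thin nodes.* Take $\chi=0$. Here $\dim Y_0\le5Ld/N^3$. By Lemma 13 and a union bound, some outcome satisfies
$$|\langle g,\sigma\rangle|=O(L\sqrt{d/N^3})\le\sqrt d/N$$
for all test vectors $g$. Use that outcome.

*Thick nodes.* For $I$ closed at $t$, let $e(I,j)$ be the signed sum of $\phi_{a,I,j}$ over the items at the node's proper ancestors. This is the same for all $a$ through the node, because $\alpha$ contains $a_I$. Set the other coordinates of $e$ to zero. By Lemma 12(b), there is a vector $\chi$, supported on one item per position, with
$$N^{10}\sum_x\chi_x\xi_{p(x)}=-e\qquad\text{and}\qquad\|\chi\|_\infty\le\frac{\|e\|_\infty}{N^2k}.$$
We verify below, by induction along the path, that $\|\chi\|_\infty\le\sqrt d/(Nk)$. In particular $\chi$ lies in the cube and $\|\chi\|_1\le\sqrt d/N$.

To choose a rounding of $\chi$, we use the exponential potential of Spencer (1977). Let $Z_{I,h,r}$ be the sum of $\langle g_{I,h,r},\sigma-\chi\rangle$ over the thick nodes on the path so far whose rounds lie in $I$. Let $\nu_I\le|I|$ be the number of these nodes. With $\theta=\sqrt{L/d}$, put
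$$\Psi=\sum_{I,h,r}\cosh(\theta Z_{I,h,r})\,\exp(-24\theta^2d\,\nu_I/|I|).$$
By Lemma 13, rounding the node does not increase $\Psi$ in expectation. Choose an outcome that does not increase it. Then $\Psi\le e^{O(L)}$ on every path, so $|Z_{I,h,r}|=O(\sqrt{dL})$.

*The sum along a path.* Fix $a$, $I$ and $j$, and follow the running signed sum of $\phi_{a,I,j}$. The rounds in $I$ contribute $Z_{I,h,r}$, plus at most $\sqrt d/N$ per node. Their total is at most some $K=O(\sqrt{dL})$, and we take $K\ge\sqrt d$.

Once $I$ is closed, the vector $\chi$ of a thick node resets the running sum to zero, and that of a thin node leaves it unchanged. In both cases rounding then adds at most $4N^2\cdot N^{10}$. The running sum therefore never exceeds $K+4N^{13}\le2K$. So at the next thick node, $\|\chi\|_\infty\le2K/(N^2k)\le\sqrt d/(Nk)$. This completes the induction.

Finally, we bound (4). Let $t^*$ be the last thick round on the path of $a$.

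- An interval closed at $t^*$ contributes at most $4N^{13}$.
- Each of the $L$ intervals open at $t^*$ contributes at most $2K$.
- Any other interval meets only thin nodes and contributes at most $|I|\sqrt d/N+4N^{13}$.

If there is no thick round, every interval is of the last kind. Since $\sum_I|I|=NL/2$ and $4N^{14}\le\sqrt d$, the total is $O(LK)$. ∎

### 4.3 Bounding the Streaming Error

By Lemma 14, $D_m\le c/m$ for all $m$, with $c=\Theta(L\sqrt{dL})$. Set $\epsilon=\mu L/(2000k)$, so that
$$c/\epsilon=\Theta(k\sqrt W).$$

The hard stream is random. For each $I$, independently draw a uniform key $a_I$ and a uniform table $b_I\in\{-1,1\}^{k\times W}$. The item in slot $(t,p)$ carries the keys closed at $t$. If $t\in I$ and $I$ has level $\ell$, row $\ell$ of its matrix $\beta$ is row $\rho_I(t,p)$ of $b_I$. Its other rows are all ones.

Let $X_I=\max_j|\sum_x(w_x-1)\phi_{a,I,j}(x)|$, where the sum runs over the stream. By (4), the error is at least $\sum_IX_I$. Each $I$ is pending for $|I|$ rounds, so
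$$\sum_IX_I=\sum_t\ \sum_{I\text{ pending at }t}X_I/|I|.\tag{5}$$
Call a round *busy* if at least $L/2$ intervals are pending. At least half the rounds are busy. The part of the stream before round $t$ is independent of the keys pending at $t$.

*Proof of Theorem 7.* Let $W=1$, and suppose an unbiased algorithm stores at most $Lk/8$ items. Fix a busy round $t$. Let $S$ be the set stored just before it. Let $\bar w=\mathbb E[w\mid S]$, with the expectation taken over the algorithm's coins.

By Definition 4, $\bar w$ is determined by $S$ and the earlier items, and it equals $1$ on all later items. It vanishes on discarded items. For a pending $I$, the rounds in which $I$ is closed all come later, so they contribute nothing to the conditional mean error. If $h^1,\ldots,h^N$ are the vectors in the key $a_I$, Jensen's inequality gives
$$\mathbb E[X_I\mid S,\text{stream}]\ \ge\ |I|\max_j|\langle h^j,y_I\rangle|.$$
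Here $y_I(\rho)$ is $b_I(\rho)$ times the average of $\bar w_x-1$ over run $\rho$. The vector $y_I$ is independent of $a_I$, and $|y_I(\rho)|=1$ whenever run $\rho$ has no stored item.

The pending intervals are disjoint, so at least $L/4$ of them contain at most $k/2$ stored items. For each of these, Lemma 12(a) shows that the maximum is at least $2\mu$ with probability at least $1-(1-1/N)^N\ge1/2$. By (5), the expected error is at least $\mu NL/8>\epsilon n$. The same is then true for some fixed stream. Hence more than $Lk/8=\Omega(Lc/\epsilon)$ items are needed. ∎

*Proof of Theorem 8.* Let $W=L$. Run a constant number of independent copies of the algorithm. Output a coreset that is within $2\epsilon n$ of more than half of their outputs, if one of them has this property. The combined algorithm has size $O(s)$, and its error is at most $3\epsilon n$ with probability greater than $255/256$.

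Fix a busy round with $m\ge L/2$ pending intervals. Condition on the coins and on all tables and keys that are not pending. The pending tables form a uniform string $b$ of $M=mkW$ bits. The memory state just before the round is a function of $b$.

A stored item is specified by its slot and by one row of at most one pending table, which takes $O(L)$ bits. Since $\log n=O(L)$, the state takes at most $2^{O(sL)}$ values. Suppose $s$ is at most a small enough constant times $kL$. Then there are at most $2^{M/10}$ states.

Let $b'$ be uniform among the strings giving the same state as $b$. Then $b'$ is also uniform overall. A Hamming ball of radius $M/4$ contains at most $2^Me^{-M/8}$ strings. Summing over states, the probability that $b'$ is within distance $M/4$ of $b$ is at most $2^{M/10}e^{-M/8}\le1/2$.

Let $\pi_I$ be the fraction of columns in which $b_I$ and $b'_I$ differ in at least $k/8$ places. When the distance exceeds $M/4$, we have $\sum_I\pi_I\ge m/8$, where the sum is over pending intervals.

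Now draw the pending keys, using the same keys for $b$ and $b'$. The rest of the stream does not involve the pending tables, so the two executions output the same weighted items. Their true sums for a test $(h,r)$ of $I$ differ by $|I|\langle h,(b_I-b'_I)(\cdot,r)\rangle$. By Lemma 12(a), with probability at least $1-(1-\pi_I/N)^N\ge\pi_I/2$, some test in $a_I$ makes this difference at least $2\mu|I|$ in absolute value. In that case $X_I\ge\mu|I|$ in at least one of the two executions.

By symmetry, the expected number of pending intervals with $X_I\ge\mu|I|$ is at least $m/64$. Summing over busy rounds as in (5), the variable
$$G=\sum_I|I|\cdot\mathbf 1[X_I\ge\mu|I|]$$
has expectation at least $NL/256$. Since $G\le NL/2$, we have $G\ge NL/512$ with probability at least $1/256$. The error is then at least $\mu NL/512>3\epsilon n$, a contradiction. Hence $s=\Omega(kL)=\Omega(\sqrt L\,c/\epsilon)$. ∎

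**Note.** For algorithms that need not be unbiased, a gap remains between $\sqrt{\log\log|\mathcal Q|}$ and $\log\log|\mathcal Q|$. Our proof loses this factor because an auxiliary word holds $\Theta(L)$ bits. Our upper bounds concern space only. A direct implementation of step 3 takes time exponential in $s$, and we do not claim that the summaries are mergeable.

## Appendix A. Proof for Section 2.2, Removing the Stream Length

We shorten the stream before passing it to Algorithm 1. For this we use the shrinking random compactors of Karnin et al. (2016) and Karnin and Liberty (2019), modified to preserve the total weight exactly.

A compactor holds up to $m$ items of equal weight. Apply Fact 2 with $s=m$ and unit weights, and compare with (1). For large $m$, a full buffer has a vector $v\in\{-1,0,1\}^m$ with sum zero, norm at most $2\Delta_m$, and more than $m/20$ nonzero entries. The compactor multiplies $v$ by a fresh uniform sign. It then passes on the items marked $1$ with doubled weight, discards those marked $-1$, and keeps the rest.

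*Proof of Theorem 6.* Let $\Lambda=\ln(16|Q_\epsilon|/\delta)$, and let $s$ be the size in the theorem with a large enough constant. Let $H\ge0$ be the largest integer with $2^H\le n/(s\Lambda)$, or $0$ if there is none. Put $h_0=\max\{0,H-\lceil\log_2s\rceil\}$. The algorithm has three stages.

1. From each group of $2^{h_0}$ consecutive items, keep one by reservoir sampling, with weight equal to the size of the group. Pass it on when the group is complete.
2. For $h_0\le h<H$, send items of weight $2^h$ to a compactor of capacity $m_h=\lceil(2/3)^{H-h}s\rceil$.
3. Send items of weight $2^H$ to Algorithm 1, treating $2^H$ as the unit of weight.

The output is the union of the weighted items held by the three stages. The capacities sum to $O(s)$, and each is $\Omega(s^{0.4})$ and hence large enough.

Fix a query. The error of the first two stages is a martingale. At level $h$ there are at most $20n/(2^hm_h)$ compactions, and each changes the error by at most $2^{h+1}\Delta_s$. The squares of these bounds sum to at most
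$$80n\Delta_s^2\sum_h\frac{2^h}{m_h}\ \le\ 80n\Delta_s^2\,\frac{2^H}{s}\sum_{j\ge1}(3/4)^j=O\Big(\frac{n^2\Delta_s^2}{s^2\Lambda}\Big).$$
Sampling causes error only when $h_0>0$. It then adds at most $4n\Delta_s^22^{h_0}\le4n\Delta_s^22^H/s$ to this sum.

By Azuma's inequality and a union bound, the largest error over $Q_\epsilon$ is $O(n\Delta_s/s)$, both with probability $1-\delta/2$ and in expectation. The weights are nonnegative and sum to $n$, so passing from $Q_\epsilon$ to $\mathcal Q$ adds at most $\epsilon n/2$.

Algorithm 1 receives at most $n/2^H\le2s\Lambda\le2^s$ items, and they are independent of its coins. If it receives fewer than $s$, it makes no error. Otherwise Theorem 5 bounds its error by $O(n\Delta_s\log\Lambda/s)$, in expectation and with probability $1-e^{-\Omega(s)}\ge1-\delta/2$. Since $\Delta_s/s\le c/s^\gamma$, the total error is at most $\epsilon n$.

Finally, each sampling step and each compaction changes the weights by a vector of conditional mean zero. Given the coins of the first two stages, the later ticks of Algorithm 1 have conditional mean zero, as in the proof of Theorem 5. The combined algorithm is therefore unbiased. ∎
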